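# Functional sufficient dimension reduction: A short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lian (2015) showed that the Tikhonov regularized versions of functional sliced inverse regression (SIR) and sliced average variance estimation (SAVE) attain the minimax rate of functional linear regression. We give a short, self-contained proof that treats both methods together and also yields their consistency. We assume finitely many fixed slices, the linearity condition (with constant conditional variance for SAVE), and principal component scores of bounded kurtosis. If the covariance eigenvalues are of order $j^{-\alpha}$ and the index coefficients are $O(j^{-\beta})$, with $\alpha>1$ and $1/2<\beta<\alpha+1/2$, a suitable ridge parameter gives squared error $O_p(n^{-(2\beta-1)/(\alpha+2\beta)})$. The proof rests on the variance of a sample mean, one algebraic identity and the max–min formula for eigenvalues. Examples show that, for this ridge parameter, neither the upper bound on $\beta$ nor the upper bound on the eigenvalues can be dropped.

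*Keywords:* Convergence rates; Functional data; Sliced average variance estimation; Sliced inverse regression; Tikhonov regularization

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from the law of $(X,Y)$, with a functional predictor $X\in L_2[0,1]$ and a scalar response $Y$. Functional linear regression lets $Y$ depend linearly on a single projection of $X$. Sufficient dimension reduction allows several projections and an arbitrary link:

$$Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$

where $\epsilon$ is independent of $X$. The target is the span of $\beta_1,\dots,\beta_K$, known as the effective dimension reduction (e.d.r.) space. SIR (Li, 1991) estimates it from the conditional means of $X$ given $Y$, and SAVE (Cook and Weisberg, 1991) from the conditional covariances.

Functional versions of these methods were studied by Ferré and Yao (2003) and Lian and Li (2014). Lian (2015) regularized the inverse covariance operator with a ridge. His main result is that both methods then achieve the rate $n^{-(2\beta-1)/(\alpha+2\beta)}$, which Hall and Horowitz (2007) had identified as minimax for the linear model. Wang and Lian (2020) treated SIR in a reproducing kernel Hilbert space through a connection with linear regression. Chen et al. (2023) proved matching upper and lower bounds for SIR with a general response. They use spectral truncation, and need an eigenvalue spacing condition and $\beta>\alpha/2+1$. Choi et al. (2026) analysed a regularized nonlinear SIR with bounded kernels.

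For the ridge estimator in the linear model, Hall and Horowitz (2007) refer to the argument of Hall and Horowitz (2005). That argument expands the estimator into four terms, subdivides them further, and assumes $\alpha<2\beta$. SAVE looks harder still, since it contains the inverse covariance operator twice.

In this paper we avoid such expansions. The SAVE operator is an average of *squares* of the bounded operators $\Gamma^{-1}\{\Gamma-Var(X|Y=h)\}$, where $\Gamma$ is the covariance operator of $X$. Both methods therefore reduce to solving equations $\Gamma A=U$. After multiplication by the nonrandom operator $(\Gamma+\rho I)^{-1}$, every sampling error in these equations is already of the required order, including the error in $\Gamma$ itself. A single identity, (7) below, then gives the rate for both operators. The proof does not use the eigenfunctions of the sample covariance, concentration inequalities, operator square roots, contour integrals or any rate theorem for linear regression. It also does not need $\alpha<2\beta$.

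The ingredients have precedents. Bounding the weighted covariance error directly as a sample mean comes from the analysis of kernel ridge regression (Caponnetto and De Vito, 2007). Blanchard and Mücke (2018) use the same one-sided weighting as we do, and Mollenhauer et al. (2022) treat operator-valued unknowns. The operator $I+\Delta$ in (7) and the way we split the two deterministic series appear in Hall and Horowitz (2005). Li and Song (2017) and Choi et al. (2026) also estimate a regression operator first and pass to eigenfunctions afterwards. Our contribution is to reduce the whole theorem, SAVE included, to these elementary steps.

The text of Lian (2015) available to us ends with its Theorem 1, so we have not compared our hypotheses or proof with its later sections or its supplement. We have formulated the rate theorem from its introduction and from the account in Chen et al. (2023), who record the discrete response, the moment condition and the rate. Proposition 1 shows that our restrictions on the exponent $\beta$ and on the eigenvalues are needed for the estimator itself.

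Section 2 defines the estimators and states the results. Section 3 applies them to several functional predictors, and Section 4 is a brief discussion. All proofs are in the Appendix.

## 2. Functional SIR and SAVE

### 2.1. Background

Throughout, $X$ is fully observed, $EX=0$ and $E\|X\|^4<\infty$. We write $(x\otimes y)z=\langle x,z\rangle y$, and $\|\cdot\|$ is the $L_2$ norm of a function or the operator norm of an operator. The covariance operator $\Gamma=E(X\otimes X)$ is assumed injective. It has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, possibly with ties, and orthonormal eigenfunctions $\phi_j$. The scores are $\xi_j=\langle X,\phi_j\rangle$.

Let $\mathcal S$ be the span of the linearly independent functions $\beta_1,\dots,\beta_K$ in (1), and put $B_X=(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle)^T$. Both methods rely on the following known result (Ferré and Yao, 2003; Lian and Li, 2014). We include a proof to keep the paper self-contained.

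**Theorem 1.** (a) *If $E(\langle b,X\rangle|B_X)$ is a linear function of $B_X$ for every $b\in L_2[0,1]$, then $E(X|Y)\in\Gamma\mathcal S$.*

(b) *If, moreover, $Var(X|B_X)$ is constant, then the range of $\Gamma-Var(X|Y)$ lies in $\Gamma\mathcal S$.*

From now on we assume the condition in (a) for SIR, and both conditions for SAVE.

### 2.2. Estimation

Suppose $Y$ takes the values $h=1,\dots,H$ with probabilities $p_h>0$. A continuous response can be replaced by its label in a fixed finite partition, which again satisfies (1). Put

$$m_h=E(X|Y=h),\qquad D_h=\Gamma-Var(X|Y=h).$$

The map $\Gamma^{-1}$ is bounded on the finite-dimensional space $\Gamma\mathcal S$. By Theorem 1, therefore, $\Gamma^{-1}m_h\in\mathcal S$, and for SAVE $\Gamma^{-1}D_h$ is a bounded operator with range in $\mathcal S$. The two methods use the operator $T=\Gamma^{-1}M$, where

$$M_{\rm SIR}=\sum_h p_h\,m_h\otimes m_h,\qquad M_{\rm SAVE}=\sum_h p_h\,D_h\Gamma^{-1}D_h.\tag{2}$$

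Equivalently,

$$T_{\rm SIR}=\sum_h p_h\,m_h\otimes(\Gamma^{-1}m_h),\qquad T_{\rm SAVE}=\sum_h p_h\,(\Gamma^{-1}D_h)^2.\tag{3}$$

In both cases $M$ is self-adjoint and nonnegative. For SAVE this follows from $D_h\Gamma^{-1}D_h=(\Gamma^{-1}D_h)^*\Gamma(\Gamma^{-1}D_h)$. Thus $T$ has range in $\mathcal S$, and it is symmetric and nonnegative for the inner product $\langle\Gamma\cdot,\cdot\rangle$. Since only the span of the $\beta_k$ matters in (1), we may choose them so that

$$T\beta_k=\mu_k\beta_k,\qquad \|\beta_k\|=1,\qquad \langle\Gamma\beta_k,\beta_l\rangle=0\quad(k\ne l),$$

with $\mu_1\ge\dots\ge\mu_K\ge0$. Let $d\ge1$ be the number of positive $\mu_k$. Under the usual coverage condition $d=K$, the method recovers all of $\mathcal S$.

For the sample version, let $\hat\Gamma$ be the sample covariance operator and $\hat p_h$ the proportion of observations in slice $h$. Let $\hat m_h$ be the slice mean minus the overall mean, and let $\hat D_h$ be $\hat\Gamma$ minus the sample covariance within the slice. Each sample covariance is divided by its number of observations, and empty slices are omitted.

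Given $\rho=\rho_n>0$, put $\hat G=\hat\Gamma+\rho I$. Define $\hat M$ by substituting $\hat p_h,\hat m_h,\hat D_h,\hat G^{-1}$ for $p_h,m_h,D_h,\Gamma^{-1}$ in (2). The same substitution in (3) gives $\hat T=\hat G^{-1}\hat M$.

The operator $\hat T$ has finite rank. It is self-adjoint and nonnegative for $\langle\hat G\cdot,\cdot\rangle$, an inner product equivalent to the usual one. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be its eigenvalues. The estimators $\hat\beta_k$ are corresponding eigenfunctions with

$$\|\hat\beta_k\|=1,\qquad\langle\hat G\hat\beta_k,\hat\beta_l\rangle=0\quad(k\ne l).$$

### 2.3. Asymptotic theory

Let $P$ and $\hat P$ be the orthogonal projections onto the spans of $\beta_1,\dots,\beta_d$ and $\hat\beta_1,\dots,\hat\beta_d$. In the results below, $e_n$ stands for either of the following errors:

- the subspace error $\|\hat P-P\|$;
- the direction error $\min_{s=\pm1}\|s\hat\beta_k-\beta_k\|$, for any $k\le d$ such that $\mu_1,\dots,\mu_k$ are simple eigenvalues.

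Consistency needs no further assumption on the distribution.

**Theorem 2.** *In the setting of Sections 2.1 and 2.2, if $\rho\to0$ and $n\rho^2\to\infty$, then $e_n=o_p(1)$ for both SIR and SAVE.*

For the rate we use the following conditions. Here $C$ is a generic constant, $\beta$ without a subscript is an exponent, and $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

(A1) $E\xi_j^4\le C\lambda_j^2$ for all $j$.

(A2) $\lambda_j\asymp j^{-\alpha}$, where $\alpha>1$.

(A3) $|\langle\beta_k,\phi_j\rangle|\le Cj^{-\beta}$ for all $j$ and $k\le K$, where $\beta>1/2$.

Condition (A3) does not depend on the choice of basis of $\mathcal S$. The main theorem is the following.

**Theorem 3.** *In the setting of Sections 2.1 and 2.2, assume (A1)–(A3) and take $\rho\asymp n^{-\alpha/(\alpha+2\beta)}$. If $\beta<\alpha+1/2$, then for both SIR and SAVE*

$$e_n^2=O_p\big(n^{-(2\beta-1)/(\alpha+2\beta)}\big).$$

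*If $\beta=\alpha+1/2$, the bound holds with an extra factor $\log n$.*

Weaker conditions appear in the literature on ridge estimators. Hall and Horowitz (2005, A.3) allow $\beta=\alpha+1/2$. Hall and Horowitz (2007, (3.7)–(3.8)) bound $\lambda_j$ and $\beta$ only from below. Neither relaxation is possible here.

**Proposition 1.** *Let $\alpha>1$, $\beta>1/2$ and $\rho\asymp n^{-\alpha/(\alpha+2\beta)}$. In each of the following cases there is a model with Gaussian $X$, binary $Y$ and $d=K=1$, satisfying (A1) and (A3), in which SIR has $n^{(2\beta-1)/(\alpha+2\beta)}e_n^2\to\infty$ in probability:*

(a) *(A2) holds and $\beta\ge\alpha+1/2$;*

(b) *(A2) is replaced by $\lambda_j\ge j^{-\alpha}$.*

Part (a) is an instance of the classical saturation of Tikhonov regularization (Engl et al., 1996). The proposition is not used in proving the theorems.

## 3. Multiple functional case

The proofs use only the Hilbert space structure of $L_2[0,1]$. They therefore apply to $X=(X^{(1)},\dots,X^{(q)})$ in $L_2[0,1]^q$, with all assumptions imposed on the joint predictor. Consider the model

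$$Y=g(\langle\gamma_1,X^{(1)}\rangle,\dots,\langle\gamma_q,X^{(q)}\rangle,\epsilon),\qquad\|\gamma_l\|=1.$$

Every element of its e.d.r. space, and in particular the leading eigenfunction $\beta_1$, has the form $(c_1\gamma_1,\dots,c_q\gamma_q)$.

Suppose that $\mu_1$ is simple and $c_l\ne0$. Normalization is Lipschitz away from zero, so the normalized $l$th component of $\hat\beta_1$ estimates $\gamma_l$, up to sign, with the accuracy given by Theorems 2 and 3. This recovers the observation of Lian (2015) that a single eigenfunction can yield several index functions.

## 4. Discussion

The proof is short because the weighted error $\Delta=(\Gamma+\rho I)^{-1}(\hat\Gamma-\Gamma)$ is bounded as a whole. Bounding its two factors separately gives $O_p(\rho^{-1}n^{-1/2})$. This exceeds the target rate, and for the ridge parameter of Theorem 3 it tends to zero only when $\alpha<2\beta$. The direct bound equals the target rate, so no cancellation between error terms is needed. Because the bound holds in operator norm, the second inverse in SAVE costs nothing more.

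Our results are upper bounds in probability, for a fixed distribution and fixed slices. For SIR with data-dependent slices, and for a minimax lower bound within the dimension reduction model, see Chen et al. (2023).

## Appendix. Proofs

### A.1. Proof of Theorem 1

We follow the classical multivariate argument. For this proof only, choose the basis of $\mathcal S$ to be orthonormal for $\langle\Gamma\cdot,\cdot\rangle$. Write $X=L+W$, where

$$L=\sum_k\langle\beta_k,X\rangle\Gamma\beta_k\in\Gamma\mathcal S.$$

For every $b$, the variable $\langle b,W\rangle$ is centred and uncorrelated with $B_X$. The same is then true of $E(\langle b,W\rangle|B_X)$, which is linear in $B_X$ and hence zero. By (1), $X$ and $Y$ are independent given $B_X$, so $E(W|B_X,Y)=0$. Therefore $E(X|Y)=E(L|Y)\in\Gamma\mathcal S$.

In case (b), $E(W\otimes W|B_X,Y)=Var(X|B_X)$ is a constant operator $V$. Since $L$ is a function of $B_X$, the cross terms vanish, giving $Var(X|Y)=Var(L|Y)+V$ and $\Gamma=Var(L)+V$. The difference $Var(L)-Var(L|Y)$ has range in $\Gamma\mathcal S$. ∎

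### A.2. Proof of Theorems 2 and 3

Write $|Z|_4=(E\|Z\|^4)^{1/4}$ and define the nonrandom quantities

$$R=(\Gamma+\rho I)^{-1},\qquad v_n=n^{-1/2}|RX|_4,\qquad b_n=\max_{k\le K}\|\rho R\beta_k\|,\qquad\delta_n=v_n+b_n.$$

As $\rho\to0$, dominated convergence gives

$$b_n^2=\max_k\sum_j\frac{\rho^2\langle\beta_k,\phi_j\rangle^2}{(\lambda_j+\rho)^2}\to0.\tag{4}$$

Steps 1–3 show that

$$e_n=O_p(\delta_n)\quad\text{whenever }\rho\to0\text{ and }v_n\to0,\tag{5}$$

and Step 4 evaluates $\delta_n$. For functions and operators, $O_p$ refers to the norm.

*Step 1: sample moments.* We claim that

$$R(\hat\Gamma-\Gamma),\quad R(\hat m_h-m_h),\quad R(\hat D_h-D_h)\quad\text{are all }O_p(v_n).\tag{6}$$

The mean of $N$ i.i.d. copies of a random element $\zeta$ of a Hilbert space satisfies $E\|\bar\zeta-E\zeta\|^2\le E\|\zeta\|^2/N$. Take $N$ i.i.d. copies of a random function $Z$ with covariance $V$ and sample covariance $\hat V$, and put $W=Z-EZ$. Then

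$$R(\hat V-V)=\frac1N\sum_i\{W_i\otimes RW_i-E(W\otimes RW)\}-\bar W\otimes R\bar W.$$

Apply the variance bound to $Z$, to $RZ$, and to $W\otimes RW$, whose Hilbert–Schmidt norm is $\|W\|\|RW\|$. The Hilbert–Schmidt norm dominates the operator norm, and centring at most doubles $|\cdot|_4$. The Cauchy–Schwarz inequality therefore gives

$$E\|R(\bar Z-EZ)\|\le N^{-1/2}|RZ|_4,\qquad E\|R(\hat V-V)\|\le8N^{-1/2}|Z|_4|RZ|_4.$$

Use these bounds for the whole sample and, conditionally on $Y_1,\dots,Y_n$, for each slice. With probability tending to one, slice $h$ has at least $np_h/2$ observations. Its fourth moments are at most $1/p_h$ times the unconditional ones. This proves (6).

Since $\|x\|\le(\lambda_1+\rho)\|Rx\|$ for all $x$, we have $n^{-1/2}=O(v_n)$ and $\rho=O(b_n)$, and (6) remains true with $R$ removed. Hence $\hat p_h-p_h$, $\hat m_h-m_h$ and $\hat G-\Gamma$ are all $O_p(\delta_n)$.

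*Step 2: the operators.* Let $U$ be $m_h$ for SIR and $D_h$ for SAVE. Put

$$A=\Gamma^{-1}U,\qquad\hat A=\hat G^{-1}\hat U,\qquad\Delta=R(\hat\Gamma-\Gamma).$$

Multiply $\hat G(\hat A-A)=(\hat U-U)-(\hat\Gamma-\Gamma)A-\rho A$ on the left by $R$. Since $R\hat G=I+\Delta$, we obtain

$$(I+\Delta)(\hat A-A)=R(\hat U-U)-\Delta A-\rho RA.\tag{7}$$

The first two terms on the right are $O_p(v_n)$ by (6). The third is $O(b_n)$, because $A$ is a fixed element of $\mathcal S$ or a fixed bounded operator into $\mathcal S$. The left side has norm at least $(1-\|\Delta\|)\|\hat A-A\|$, and $\|\Delta\|=o_p(1)$. Thus $\hat A=A+O_p(\delta_n)$.

Every factor in (3) is now estimated to within $O_p(\delta_n)$. For both methods, therefore,

$$\hat T=T+O_p(\delta_n).\tag{8}$$

*Step 3: the eigenfunctions.* Fix $k\le d$. The form $\langle\Gamma x,x\rangle$ is bounded away from zero on the unit sphere of $\mathcal S$. By the Courant–Fischer max–min formula, $\hat\mu_k$ is at least the minimum of the Rayleigh quotient over any $k$-dimensional subspace. Taking minima over unit vectors in the span of $\beta_1,\dots,\beta_k$, we get

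$$\hat\mu_k\ge\min_x\frac{\langle\hat G\hat Tx,x\rangle}{\langle\hat Gx,x\rangle}=\min_x\frac{\langle\Gamma Tx,x\rangle}{\langle\Gamma x,x\rangle}+o_p(1)=\mu_k+o_p(1).\tag{9}$$

Also $\hat\mu_k\le\|\hat T\|=O_p(1)$. By (8),

$$\hat\mu_k\hat\beta_k=T\hat\beta_k+O_p(\delta_n).\tag{10}$$

Since $T\hat\beta_k\in\mathcal S$ and $\mu_k>0$, division by $\hat\mu_k$ gives

$$\hat\beta_k=\sum_{l\le K}c_{kl}\beta_l+O_p(\delta_n)$$

for some random coefficients $c_{kl}$. Substituting this in (10) yields $(\hat\mu_k-\mu_l)c_{kl}=O_p(\delta_n)$. Hence, by (9),

$$c_{kl}=O_p(\delta_n)\quad\text{whenever }\mu_l<\mu_k.\tag{11}$$

For the direction error, suppose that $\mu_1,\dots,\mu_k$ are simple, so that (11) covers all $l>k$. Assume inductively that, after a choice of signs, $\hat\beta_l=\beta_l+O_p(\delta_n)$ for $l<k$. For such $l$, orthogonality gives

$$0=\langle\hat G\hat\beta_l,\hat\beta_k\rangle=c_{kl}\langle\Gamma\beta_l,\beta_l\rangle+O_p(\delta_n).$$

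Thus $\hat\beta_k=c_{kk}\beta_k+O_p(\delta_n)$. Taking norms shows that $|c_{kk}|=1+O_p(\delta_n)$, which completes the induction. It follows that $\langle\hat G\hat\beta_k,\hat\beta_k\rangle=\langle\Gamma\beta_k,\beta_k\rangle+O_p(\delta_n)$, so normalizing by these quadratic forms instead would give the same rate.

For the subspace error, (11) gives $(I-P)\hat\beta_k=O_p(\delta_n)$ for all $k\le d$, with or without ties. A unit vector $x=\sum_{k\le d}a_k\hat\beta_k$ has

$$|a_k|=\frac{|\langle\hat Gx,\hat\beta_k\rangle|}{\langle\hat G\hat\beta_k,\hat\beta_k\rangle}\le\frac{\|\hat G\|}{\langle\hat G\hat\beta_k,\hat\beta_k\rangle}=O_p(1),$$

because $\hat\beta_k$ is within $o_p(1)$ of the unit sphere of $\mathcal S$. Hence $(I-P)\hat P=O_p(\delta_n)$. Both projections have rank $d$, so

$$\|\hat P-P\|_{HS}^2=2d-2\,{\rm tr}(P\hat P)=2\|(I-P)\hat P\|_{HS}^2\le 2d\,\|(I-P)\hat P\|^2.$$

This proves (5).

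*Step 4: the size of $\delta_n$.* Since $\|R\|\le1/\rho$, we always have $v_n\le|X|_4/(\rho\sqrt n)$. Theorem 2 follows from (4) and (5).

For Theorem 3, let $J=\lceil\rho^{-1/\alpha}\rceil$, so that $\rho\asymp J^{-\alpha}$ and $n\asymp J^{\alpha+2\beta}$. Apply Minkowski's inequality to $\|RX\|^2=\sum_j\xi_j^2/(\lambda_j+\rho)^2$. With (A1) and (A2), this gives

$$nv_n^2\le\sum_j\frac{(E\xi_j^4)^{1/2}}{(\lambda_j+\rho)^2}\le C\sum_{j\le J}j^{\alpha}+C\rho^{-2}\sum_{j>J}j^{-\alpha}\le CJ^{\alpha+1}.\tag{12}$$

Hence $v_n^2\le CJ^{1-2\beta}\to0$. By (4), (A2) and (A3),

$$b_n^2\le C\rho^2\sum_{j\le J}j^{2\alpha-2\beta}+C\sum_{j>J}j^{-2\beta}.$$

This is $O(J^{1-2\beta})$ if $\beta<\alpha+1/2$, and $O(J^{1-2\beta}\log J)$ if $\beta=\alpha+1/2$. Since $J^{1-2\beta}\asymp n^{-(2\beta-1)/(\alpha+2\beta)}$, Theorem 3 follows from (5). ∎

### A.3. Proof of Proposition 1

Put $r_n^2=n^{-(2\beta-1)/(\alpha+2\beta)}$, so that $r_n^2\asymp n^{-1}\rho^{-1-1/\alpha}$. Let $X$ be Gaussian and $Y={\rm sign}\langle\beta_1,X\rangle$, with the slices labelled $\pm$. Then (A1) and the conditions of Theorem 1 hold. We have $A=\Gamma^{-1}m_+=c\beta_1$, where $c>0$ because $\langle\beta_1,m_+\rangle>0$.

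Since $\hat p_+\hat m_++\hat p_-\hat m_-=0$, the SIR direction is $\hat\beta_1=\pm\hat A/\|\hat A\|$ with $\hat A=\hat G^{-1}\hat m_+$, with probability tending to one. With $Q=I-P$, either error then satisfies $e_n\ge\|Q\hat A\|/\|\hat A\|$.

In both examples below $v_n\to0$. Step 2 then gives $\|\hat A\|\to c$ in probability, and (7) gives

$$Q\hat A=QR(\hat m_+-\hat\Gamma A)-c\rho QR\beta_1+o_p(v_n),\tag{13}$$

where the first term is $O_p(v_n)$. It suffices to show that $\|Q\hat A\|/r_n\to\infty$ in probability.

(a) Take $\lambda_j=j^{-\alpha}$ and $\beta_1$ proportional to $\sum_jj^{-\beta}\phi_j$. By (12), $v_n=O(r_n)$, so we need only show that $\rho\|QR\beta_1\|/r_n\to\infty$.

If $\beta=\alpha+1/2$, then $\rho\asymp r_n$. By monotone convergence $\|R\beta_1\|\to\infty$, while $\langle R\beta_1,\beta_1\rangle\le C\sum_jj^{\alpha-2\beta}<\infty$. Hence $\|QR\beta_1\|\to\infty$.

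If $\beta>\alpha+1/2$, then $\rho/r_n\to\infty$ and $QR\beta_1\to Q\Gamma^{-1}\beta_1$. The limit is nonzero because $\beta_1$ is not an eigenfunction of $\Gamma$.

(b) Take $\beta_1=\phi_1$ and $\lambda_j=j^{-a}$, where $a\in(1,\alpha)$ is so close to $\alpha$ that $t_n^2=n^{-1}\rho^{-1-1/a}\to0$. Then $t_n/r_n\to\infty$, and (12) with $a$ in place of $\alpha$ gives $v_n=O(t_n)$.

The second term in (13) vanishes. In the first term,

$$\hat m_+-\hat\Gamma A=\frac1n\sum_iw_iX_i,\qquad w_i=\frac{1\{Y_i=1\}}{\hat p_+}-1-c(\xi_{i1}-\bar\xi_1).$$

The weights depend only on the first scores $\xi_{i1}=\langle X_i,\phi_1\rangle$, and $n^{-1}\sum_iw_i^2\to E(Y-c\xi_1)^2>0$ in probability. The $QRX_i$ are Gaussian and independent of these scores. Given the scores, the first term of (13) therefore has the law of $n^{-1}(\sum_iw_i^2)^{1/2}QRX$, with $X$ an independent copy.

Let $J'=\lceil\rho^{-1/a}\rceil$. For $J'<j\le2J'$ we have $\lambda_j\asymp\rho$. By the law of large numbers, with probability tending to one,

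$$\|QRX\|^2\ge\frac1{C\rho}\sum_{J'<j\le2J'}\frac{\xi_j^2}{\lambda_j}\ge\frac{J'}{2C\rho}.$$

Thus $\|Q\hat A\|$ exceeds a fixed positive multiple of $t_n$ with probability tending to one. Since $t_n/r_n\to\infty$, the claim follows. ∎
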